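# Finishing a Partial DNA Assembly: An Operational Meaning for Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the reads do not determine a genome, an assembler returns a graph. Shomorony, Kamath, Xia, Courtade and Tse defined the distortion $D$ of this graph as the logarithm of its number of Eulerian cycles. This counts the bits that are still missing, but leaves open whether simple experiments can supply them. We study error-free *order tests*, which report which of two marker occurrences comes first. We assume that the true genome is an Eulerian cycle of the graph, that the edge multiplicities are known, and that some edge occurs only once. For every such graph, the worst-case number of adaptive tests needed to identify the genome lies between $D$ and $2.41D$, and a polynomial-time algorithm meets the upper bound. The proof rests on a sharp balancing theorem: in a rooted digraph with at least two arborescences, some node uses none of its arcs in $3/4$ or more of them. For double-stranded genomes of length $n$, modeled by bidirected graphs, we show that $O(D)$ strand-specific tests suffice, in $O(\log^2 n)$ rounds.

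## I. Introduction

A genome project has two stages. In the first, shotgun reads are assembled into a graph. In the second, called *finishing*, targeted experiments decide which traversal of the graph is the genome. The second stage is needed whenever long repeats make the reads ambiguous, a situation studied in [2].

A framework for judging the first stage was proposed in [1]. There, the *distortion* $D$ of an assembly graph is the logarithm of its number of Eulerian cycles, a count also used in [3] to compare genomes. The justification offered in [1] is that $D$ measures the information separating a partial assembly from a perfect one. In one direction this is immediate, since fewer than $D$ binary experiments cannot distinguish $2^D$ candidates. The other direction requires a theorem. A laboratory cannot ask arbitrary questions about a genome, and a graph with few Eulerian cycles might still be expensive to finish. Indeed, if the experiments are targeted reads of bounded length, the cost can be exponential in $D$ (Section III).

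Earlier analyses of finishing use other parameters. The finishing complexity of [4] adds up a number of experiments for each repeat separately. Bounds for multiplex PCR [5], [6] are stated in terms of the number of contigs, and bounds for interactive hybridization [7] in terms of the sequence length. Recent work treats lossless graph representations of a read set [8] and the enumeration of Eulerian trails [9], but not the cost of identifying the true one.

The closest results come from sorting. Fredman [10] showed that a hidden member of any family $\Gamma$ of orders on $n$ items can be found with $\log|\Gamma|+2n$ comparisons, and that a linear term is unavoidable for some families. Here this gives $D+2n$ tests for a genome of length $n$, which is uninformative for a good assembly. A bound of $O(\log|\Gamma|)$ is known for merging [11], for the linear extensions of a poset [12], [13], and most recently for antimatroids [14]. Eulerian cycles fall outside these classes, because an edge that is available at one step of a traversal can be unavailable at the next.

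In this paper we prove that, for comparisons of marker positions, distortion equals the cost of finishing up to a factor of $2.41$. The result holds for each individual graph that satisfies the assumptions of Section II, with no condition on the lengths, copy numbers or arrangement of its repeats. Its main ingredient is an analogue for arborescences of the Kahn–Saks balancing theorem [12], with the best possible constant. By a different argument, and with a larger constant, we extend the result to double-stranded DNA. We also show that the single-copy parts of a genome can be ordered and oriented by $O(D)$ tests that never probe a repeat.

## II. Problem Setting

All logarithms are to base 2. Let $\mathbf s$ be an unknown circular genome. We are given a connected directed graph $G$, possibly with loops and parallel edges, in which each edge $e$ has a multiplicity $m(e)\ge1$. We write $n=\sum_e m(e)$. The main example is the $k$-mer graph, whose edges are the distinct $k$-mers of $\mathbf s$ and for which $n$ is the genome length. We make two assumptions.

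- **(A1)** The genome is a closed walk that traverses each edge $e$ exactly $m(e)$ times, and the multiplicities are known.
- **(A2)** Some edge is *single-copy*, that is, has multiplicity one.

Assumption (A1) says that $G$ is the Eulerian version of a sufficient sequence graph, which is the object whose cycles are counted in [1]. Assumption (A2) provides a reference point. We subdivide one single-copy edge by a node $r$, the *origin*, and read every cycle from there.

A *candidate* is a closed walk from $r$, regarded as a sequence of edges, that uses each edge $e$ exactly $m(e)$ times. If there are $Z$ candidates, the distortion is $D=\log Z$.

### A. Order Tests

An *occurrence* is a pair $(e,i)$ with $1\le i\le m(e)$. It denotes the $i$th traversal of $e$.

**Definition 1.** An *order test* names two occurrences and reports, without error, which one comes first in $\mathbf s$. A candidate *survives* if it agrees with all answers received so far.

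For single-copy edges, this is the basic question of physical mapping: in which order do two markers follow a reference point? For repeated edges, it asks for one bit about how the sites of two probes interleave. The model is an idealization in which every edge can be probed and every test has unit cost.

## III. A Finishing Cost for Assembly Graphs

**Definition 2.** Let $\Delta(t)$ be the least value such that some adaptive strategy with at most $t$ tests always leaves at most $2^{\Delta(t)}$ survivors. The *finishing cost* $Q(G)$ is the least $t$ with $\Delta(t)=0$.

Thus $\Delta$ is the distortion-rate function of finishing. Since $t$ tests have at most $2^t$ outcomes,
$$\Delta(t)\ge D-t,\qquad Q(G)\ge D. \tag{1}$$
Two examples indicate what kind of upper bound is possible.

**Example 1 (local experiments do not suffice).** Place $k\ge3$ nodes on a circle, and join neighbors by one single-copy edge in each direction. At each node, the two passages either both go straight or both turn back. They form a single cycle exactly when one node turns, so $D=\log k$. A targeted read that starts on a chosen edge and crosses $w$ nodes goes straight for all but at most $w$ candidates. Hence at least $(2^D-1)/w$ such reads are needed in the worst case.

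**Example 2 (a constant factor is necessary).** Attach two loops, of multiplicities $1$ and $k-1$, to a node on a single-copy cycle through $r$. This is a tandem array with one variant unit, and it has $k$ candidates. Every informative test compares the position of the variant with a threshold, so $Q(G)=\lceil\log k\rceil$. Arrays attached at different nodes of the cycle must be searched separately. Taking $k=5$ gives graphs of arbitrarily large distortion with $Q(G)=3D/\log5>1.29D$.

## IV. A Greedy Algorithm for Finishing and Associated Guarantees

A candidate is determined by its *exit orders*, which give, for each node, the order of the occurrences leaving it. The algorithm learns the exit orders by merging sorted lists. Initially a node has one list for each outgoing edge $e$, namely $(e,1),\dots,(e,m(e))$.

The merges must be chosen with care, since in Example 1 a poor choice eliminates only one candidate. For two lists $A,B$ at the same node, let $p(A,B)$ be the fraction of survivors in which the last element of $A$ comes after the last element of $B$.

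**Definition 3.** The pair $A,B$ is *admissible* if $|A|=1$ implies $p(A,B)\le3/4$, and $|B|=1$ implies $p(B,A)\le3/4$.

**Algorithm 1** (Greedy finishing)

1. Form the initial lists at every node other than $r$.
2. While more than one candidate survives:
   - (a) Choose an admissible pair $A,B$.
   - (b) Test the last element of $A$ against the last element of $B$.
   - (c) While the answers allow more than one interleaving of $A$ and $B$, perform a test between them for which either answer leaves at most $2/3$ of these interleavings.
   - (d) Replace $A$ and $B$ by the merged list.
3. Output the survivor.

Step (c) is Linial's merging procedure (Theorem 5). The main difficulty is to show that step (a) is always possible.

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 runs in time polynomial in $n$ and identifies $\mathbf s$ with at most $D/\log(4/3)$ order tests. After its $t$th test, at most $(3/4)^{t-1}Z$ candidates survive. Consequently,*
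$$D\le Q(G)\le2.41\,D,\qquad D-t\le\Delta(t)\le\max\{0,\;D-(t-1)\log(4/3)\}.$$

Any distortion guarantee for an assembler is therefore a guarantee on the number of tests that remain, once the multiplicities are known. Contig lengths do not determine this number. The graph of Example 1 and a single node with $2k$ loops can carry contigs of identical lengths, and hence have the same N50. Their finishing costs are $\Theta(\log k)$ and $\Theta(k\log k)$.

The existence of an admissible pair follows from a fact about arbitrary digraphs. An *arborescence* of a directed multigraph with root $r$ is a choice of one outgoing arc at each node other than $r$, such that following the chosen arcs always leads to $r$. Parallel arcs are regarded as distinct.

**Theorem 2.** *Suppose that a finite rooted directed multigraph has at least two arborescences, and let $T$ be a uniformly random one. Then there is a node $v\ne r$ such that $\Pr(f\in T)<3/4$ for every arc $f$ leaving $v$. The constant $3/4$ cannot be replaced by a smaller one.*

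The sharpness of Theorem 2 does not imply that of Theorem 1. The best constant there lies between $1.29$ and $2.41$, and we leave its value open.

## V. Finishing a Double-Stranded Genome

Real reads come from either strand, so the assembler knows only the combined count of a $k$-mer and its reverse complement. The standard model is a *bidirected graph* [15]. We use it in the form that applies when no node or edge label is its own reverse complement.

Each node $v$ has a left and a right side. Each edge has two *ends*, and each end is attached to one side of a node. The multiplicities of the ends on either side of $v$ sum to the same number $d_v$, the *degree* of $v$. A walk may traverse an edge in either orientation, and it leaves each node on the side opposite to the one where it arrived.

We keep (A1) and (A2), with $m(e)$ counting traversals in both orientations. A candidate is now a sequence of oriented edges that starts from the right side of $r$. As before, $Z=2^D$ is the number of candidates. A *strand-specific test* asks whether the $i$th occurrence of an oriented edge exists, or which of two existing occurrences comes first. Directed graphs are the special case in which all tails lie on right sides and all heads on left sides.

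The lower bound (1) still holds. Inverted repeats destroy the correspondence with arborescences on which Theorem 1 relies, but the cost remains proportional to $D$.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every bidirected graph satisfying (A1) and (A2).*

*(a) A polynomial-time algorithm identifies $\mathbf s$ with at most $CD$ strand-specific tests, performed in $O(\log^2n)$ rounds of simultaneous tests.*

*(b) The order and orientation of all single-copy edges can be determined with at most $CD$ strand-specific tests that involve single-copy edges only.*

Part (b) makes no claim about running time or rounds. In part (a), some adaptivity is necessary. For a single array in Example 2, a round of $t$ tests has at most $t+1$ outcomes, so a strategy with $O(D)$ tests needs $\Omega(\log n)$ rounds.

## VI. Proofs of Main Results

The three classical results that we use are stated in Section VI-D.

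### A. Theorem 1

We derive the theorem from Theorem 2, which is proved independently in the next subsection. Call one iteration of step 2 a *phase*. The answers in a phase both determine the merged list and are implied by it. So, between phases, the survivors are exactly the candidates whose exit orders respect the current lists.

**Lemma 1.** *If more than one candidate survives at the start of a phase, then an admissible pair exists and can be found in polynomial time.*

*Proof.* By Theorem 4, a survivor is a choice of an interleaving of the lists at each node $v\neq r$, subject only to the condition that the last exits form an arborescence. Among all interleavings at a node, the fraction ending in list $A$ is proportional to $|A|$.

Build a multigraph $H$ on the nodes of $G$ as follows. At a node with several lists, represent each list $A$ by $|A|$ parallel arcs to the head of its last element. At a node with one list, use a single such arc. The number of survivors is then a known multiple of the number of arborescences of $H$. Let $\pi(A)$ be the fraction of survivors whose last exit at the node of $A$ lies in $A$. This equals the probability that a uniform arborescence of $H$ uses an arc representing $A$. The matrix-tree theorem computes all these quantities in polynomial time.

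If the last exit lies in a third list, the induced interleaving of $A$ and $B$ is uniform. Hence
$$p(A,B)=\pi(A)+\bigl(1-\pi(A)-\pi(B)\bigr)\frac{|A|}{|A|+|B|}. \tag{2}$$

Suppose that some node has at least three lists, and let $A,B$ be the two with the smallest values of $\pi$. Both values are at most $1/2$. If $|A|=1$, then (2) gives $p(A,B)\le(1+\pi(A))/2\le3/4$. The same holds for $B$, so the pair is admissible.

Otherwise every node has at most two lists. If $H$ had only one arborescence, then the last exit at each node with two lists would come from a fixed list of size one. This would fix all exit orders and leave one survivor. So Theorem 2 applies to $H$. The node it provides has more than one arc, and hence has two lists $A,B$. If $|A|=1$, then $A$ is represented by one arc and $p(A,B)=\pi(A)<3/4$. The same holds for $B$. ∎

**Lemma 2.** *A phase that uses $t$ tests multiplies the number of survivors by at most $(3/4)^t$.*

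*Proof.* By symmetry, suppose that step (b) finds that $A$ ends after $B$. If $|A|=1$, the phase is over, and admissibility gives the bound.

If $|A|\ge2$, then $M=\binom{|A|+|B|-1}{|B|}\ge2$ interleavings remain. They all have the same last element, so by Theorem 4 each is induced by the same number of survivors. The phase therefore multiplies the number of survivors by at most $1/M$. If step (c) uses $j\ge1$ tests, then
$$M\ge\lceil(3/2)^j\rceil\ge(4/3)^{j+1}.$$
The second inequality reads $2\ge16/9$ for $j=1$ and $3\ge64/27$ for $j=2$. For $j\ge3$ it follows from $(9/8)^3>4/3$. Since $t=j+1$, the lemma follows. ∎

The true genome always survives, so the total number $t$ of tests satisfies $(3/4)^tZ\ge1$. Within a phase, each test after the first multiplies the number of survivors by at most $2/3$, because the remaining interleavings carry equally many survivors. This gives the bound $(3/4)^{t-1}Z$ at intermediate times. Every step takes polynomial time, and the final survivor is read off from the lists and the values of $\pi$. Together with (1) and $1/\log(4/3)<2.41$, this proves Theorem 1. ∎

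### B. Theorem 2

Suppose, for a contradiction, that each node $v\ne r$ has an outgoing arc $h_v$ with $\Pr(h_v\in T)\ge3/4$. Call these arcs *heavy* and all others *light*. We will mark certain light arcs, and show that the expected number of marked arcs on the path to the root violates the maximum principle.

Let $W$ be the set of nodes whose path to $r$, as a sequence of arcs, is the same in every arborescence. Then $r\in W$, and some node lies outside $W$. A path of $T$ that enters $W$ stays in $W$.

Partition the nodes outside $W$ into *classes*, namely the weakly connected components formed by the heavy arcs between them. A light arc is *marked* if its tail lies in a class and its head does not lie in that class.

**Claim 1.** *Some arborescence contains a marked arc.*

*Proof.* Let $K$ be a class. Since $K$ is connected by heavy arcs, at least $|K|-1$ of its $|K|$ heavy arcs stay inside it. So at most one heavy arc leaves $K$, and such an arc must end in $W$. Every arborescence contains an arc leaving $K$. If marked arcs were never used, this would always be that one heavy arc. Its tail would then belong to $W$, a contradiction. ∎

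An arc $f=(v,u)$ with $v\neq r$ is *blocked* in $T$ if the path of $T$ from $u$ contains $v$. In that case $f$ closes a cycle with the part of this path from $u$ to $v$.

**Claim 2.** *A marked arc is blocked with probability at least $1/2$. When it is blocked, the cycle it closes contains at least two marked arcs.*

*Proof.* Let $f=(v,u)$ be marked. If $T$ contains $h_v$ and $f$ is not blocked, then replacing $h_v$ by $f$ gives an arborescence containing $f$. This map is injective, so
$$\Pr(f\text{ is blocked})\ge\Pr(h_v\in T)-\Pr(f\in T)\ge\tfrac34-\tfrac14=\tfrac12 .$$
If $f$ is blocked, its cycle avoids $W$, because $v\notin W$. The cycle leaves the class of $v$ along $f$ and must return along another arc. That arc joins different classes, so it is light and marked. ∎

Let $y_T(v)$ be the number of marked arcs on the path of $T$ from $v$ to $r$, and let $y(v)=\mathbb E\,y_T(v)$.

**Claim 3.** *For every $v\ne r$ we have $\sum_{f=(v,u)}\bigl(y(u)-y(v)\bigr)\ge0$, where the sum is over all arcs leaving $v$.*

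*Proof.* Let $c(f)$ be $1$ if $f$ is marked and $0$ otherwise. For $f=(v,u)$, put
$$g_T(f)=c(f)+y_T(u)-y_T(v).$$
Condition on the arcs of $T$ at all nodes other than $v$. This determines which arcs leaving $v$ are unblocked, and the value of $y_T$ at their heads. The arc of $T$ at $v$ is uniform among the unblocked arcs. So the conditional mean of $y_T(v)$ is the average of $c(f)+y_T(u)$ over these arcs, and
$$\mathbb E\sum_{f\text{ unblocked}}g_T(f)=0 .$$
For a blocked arc, $g_T(f)$ is the number of marked arcs on the cycle it closes. This is nonnegative, and by Claim 2 it is at least $2$ if $f$ is marked. Therefore
$$\sum_f\mathbb E\,g_T(f)\ \ge\ \sum_f2\,c(f)\Pr(f\text{ is blocked})\ \ge\ \sum_fc(f).$$
Subtracting $\sum_fc(f)$ gives the claim. ∎

By Claim 1, the maximum of $y$ is positive. By Claim 3, if the maximum is attained at $v\ne r$, then it is attained at every out-neighbor of $v$. Following any arborescence, we find that it is attained at $r$. But $y(r)=0$, which is the desired contradiction.

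To show that the constant is sharp, take two paths $a_1\to\dots\to a_k\to r$ and $b_1\to\dots\to b_k\to r$. Add *crossing* arcs $a_i\to b_1$ and $b_i\to a_1$ for all $i$. A choice of arcs is acyclic exactly when the nodes of at least one path use no crossing arc. There are thus $2^{k+1}-1$ arborescences, and each crossing arc lies in $2^{k-1}$ of them. Every node other than $r$ uses its path arc with probability $1-2^{k-1}/(2^{k+1}-1)$, which tends to $3/4$. ∎

### C. Theorem 3

After removing forced parts of the graph, the argument has three steps:

- We show that the nodes of degree at least three carry only $O(D)$ bits in total, even when each is described separately.
- We resolve these nodes by merging.
- We show that the remaining nodes form $O(D)$ chains, and resolve each chain by binary search.

**Reductions.** Apply the following rules at nodes $v\ne r$ for as long as possible. Similar rules, and the directed form of the chains below, are used for enumeration in [9].

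- **(R1)** Suppose that one side of $v$ carries a single end, belonging to an edge $e$. By connectivity, the other end of $e$ is at a different node. Move the ends on the opposite side of $v$ to the place of that other end, and delete $e$ and $v$.
- **(R2)** If $d_v\ge3$ and a loop of multiplicity $d_v-1$ joins the two sides of $v$, delete the loop.

In (R1), every passage through $v$ uses $e$. In (R2), every candidate enters $v$ once from the rest of the graph and makes all traversals of the loop before it leaves. So both rules induce bijections on candidates, and they preserve the occurrences of the remaining edges.

Afterwards, each node other than $r$ has at least two ends on each side. Call it *large* if $d_v\ge3$, and *small* if $d_v=2$. Edges of multiplicity at least two meet only large nodes.

Let $L_v$ and $R_v$ be the multinomial coefficients $d_v!/\prod_i m_i!$ formed from the multiplicities on the left and right sides of $v$. Put $w_v=\log(L_vR_v)$. Consider a side with multiplicities $m_1\ge\dots\ge m_k$, where $k\ge2$. Its coefficient is $L=\prod_{i=2}^k\binom{m_1+\dots+m_i}{m_i}$, and the $i$th factor is at least $m_1+\dots+m_i\ge m_1+1$. Hence
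$$L\ge d_v,\qquad\prod_{i=1}^k(m_i+1)\le L^2. \tag{3}$$

We will also give distinct labels to the copies of each edge. A *pairing* at a node is a bijection between its labeled left and right ends. A pairing at every node decomposes the graph into closed walks, and we call the result a *tour* if there is only one. Each candidate corresponds to $\prod_em(e)!$ tours.

**Lemma 3.** $\sum_{v\text{ large}}w_v\le116\,D$.

*Proof.* We first count tours by splitting off ends. Fix a labeled left end $a$ at a node $v$ of degree $d\ge2$. Pair it with a right end $b$, and move the two ends to a new node of degree one.

At most one choice of $b$ disconnects the graph. To see this, delete $v$ and leave its ends loose. Every resulting piece has a positive even number of loose ends, since every node and every edge has an even number of ends. So the split disconnects the graph only if $a$ and $b$ are the only loose ends of their piece.

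Repeating the operation until all degrees are one produces at least $\prod_v(d_v-1)!$ tours. Since $\prod_em(e)!=\prod_vd_v!/\sqrt{L_vR_v}$, we obtain
$$Z\ge\prod_vq_v,\qquad q_v=\frac{\sqrt{L_vR_v}}{d_v}\ge1. \tag{4}$$

Call a large node *plain* if both of its sides have multiplicities $(d_v-1,1)$, and *rich* otherwise. At a rich node, $X=\max(L_v,R_v)$ equals $6$ if $d_v=3$, and is at least $\binom{d_v}2$ if $d_v\ge4$. In both cases $X\ge d_v^{5/4}$. Thus $q_v^2\ge X/d_v\ge X^{1/5}\ge(L_vR_v)^{1/10}$, and (4) gives
$$\sum_{v\text{ rich}}w_v\le20\,D. \tag{5}$$

A plain node has $q_v=1$ and $w_v=2\log d_v$, so it needs a separate argument. By (R2), it meets two different edges of multiplicity $d_v-1$, each leading to another large node. Choose a maximal matching of plain nodes along such edges.

Let $u,u'$ be matched along an edge $e$ of multiplicity $\mu\ge2$. After renaming sides, $e$ joins the right side of $u$ to the left side of $u'$. Let $b$ be the single-copy end on the right of $u$, and $a$ the single-copy end on the left of $u'$. Delete $e$ and fuse $u$ and $u'$ into one node, which has multiplicities $(\mu,1,1)$ on both sides.

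Take a candidate of the fused graph that does not pair $a$ with $b$. Exactly $\mu$ of its passages through the fused node use neither $a$ nor $b$. Inserting $e$ into these passages gives a candidate of the original graph, and this map is injective.

Now fuse all matched pairs and repeat the splitting argument. At each fused node, treat $a$ first and avoid $b$. There are at least $\mu$ choices for $a$, and then at least $\mu!$ for the remaining ends. The fused node accounts for a factor $\mu!$ in $\prod_em(e)!$, so it contributes a factor $\mu$ to the bound in (4). All other nodes contribute at least $1$. Hence $\sum_{\text{pairs}}\log\mu\le D$.

Each matched pair is joined by multi-copy edges to at most two unmatched plain nodes. Each of these at most four nodes has $w_v=2\log(\mu+1)\le4\log\mu$. Together they contribute at most $16D$.

By maximality, every other plain node is joined to a rich node by an edge of some multiplicity $m\ge2$. Charge its weight $2\log(m+1)$ to the end of that edge at the rich node. No end is charged twice, so by (3) and (5) these charges total at most $80D$. Adding the three contributions gives $116D$. ∎

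**Lemma 4.** *The pairings at all large nodes can be found with $O(D)$ tests in $O(\log^2n)$ rounds, where copies are labeled by orientation and order of occurrence.*

*Proof.* For each edge $e$ meeting a large node, use binary search to find how often it occurs in each orientation. This takes $\lceil\log(m(e)+1)\rceil$ tests. By (3) and Lemma 3, the total is $O(D)$.

At each large node, sort four sets of occurrences: the arrivals on each side, and the departures from each side. The $i$th arrival on one side is followed by the $i$th departure from the other, so these orders determine the pairing. Each set consists of sorted lists, one per end, and has at most $L_v$ or $R_v$ interleavings.

To merge lists of lengths $1\le p\le q$, we use a standard halving scheme. Remove the odd-numbered elements of the longer list and merge recursively. Each element of the shorter list then needs at most one further test, and these tests can be simultaneous. The scheme takes $O(\log n)$ rounds and $O(p\log(2q/p))=O\bigl(\log\binom{p+q}p\bigr)$ tests.

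Merge the lists of each set along a balanced binary tree. The binomial coefficients multiply to the number of interleavings, so node $v$ costs $O(w_v)$ tests in $O(\log^2n)$ rounds. All nodes are processed simultaneously, and Lemma 3 bounds the total. ∎

Impose these pairings and concatenate the paired edges. The resulting graph $G'$ has only single-copy edges and small nodes, with $r$ regarded as a point on an edge. Different tours of $G'$ differ at a small node and give different candidates, so $G'$ has at most $2^D$ tours.

The true tour passes each end in $G'$ once and therefore orders the ends. Two ends can be compared with at most three tests on single-copy edges: two to find orientations and one to find the order.

**Lemma 5.** *The true tour of $G'$ can be found in polynomial time with $O(D)$ comparisons of ends, in $O(\log n)$ rounds.*

*Proof.* Each node has two pairings, and *switching* a node replaces one by the other. If the two passages through the node lie on different closed walks, switching merges these walks. If they lie on the same walk, switching turns it into one or two walks. We need a consequence of the exchange property of tours (see [16]).

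**Claim 4.** *If tours $\tau,\tau'$ differ on a set $S$ of $\gamma$ nodes, then at least $2^{\gamma/2}$ tours agree with them outside $S$.*

This is clear for $\gamma\le2$. Otherwise, switch some $v\in S$ in $\tau$. If two closed walks result, then another node of $S$ has a passage on each, since switching the rest of $S$ produces the tour $\tau'$. Switch that node too. We obtain a tour that agrees with $\tau'$ at $v$ and differs from it at $\gamma-1$ or $\gamma-2$ nodes. By induction, at least $2^{(\gamma-2)/2}$ of the tours being counted agree with $\tau'$ at $v$. By symmetry, at least as many agree with $\tau$ at $v$. This proves the claim.

As long as one pairing at some node would disconnect the graph, impose the other and remove that node. If no node remains, we are done. Otherwise let $N$ nodes remain, and compute any tour $\tau$. Switch every node of $\tau$, and call the resulting $F$ closed walks *faces*.

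Form a multigraph $J$ whose vertices are the faces. Each node contributes one edge of $J$, joining the faces of its two passages. The graph $J$ is connected. Its minimum degree is at least two, because a face with only one passage would come from a pairing that disconnects the graph. Put $\gamma=N-F+1\ge1$. Switching back the nodes of a spanning tree of $J$ merges all faces into a tour, which differs from $\tau$ at exactly $\gamma$ nodes. By Claim 4, $\gamma\le2D$.

Call a face *special* if it contains $r$ or has degree at least three in $J$. Since the sum of $\deg-2$ over all faces is $2\gamma-2$, there are at most $2\gamma-1$ special faces. Cutting $J$ at them divides its edges into at most $(\gamma-1)+(2\gamma-1)\le6D$ paths.

Each path corresponds to a *chain* of nodes $v_1,\dots,v_k$. Consecutive nodes $v_i,v_{i+1}$ are joined by the two edges of a face $C_i$ that does not contain $r$. If $k=1$, sorting the four ends of the node reveals its pairing, since the first two are paired.

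Suppose that $k\ge2$. Say that a tour *turns* at $v_i$ if it uses the pairing of the faces there. The other pairing passes straight along the chain. A tour turns at most once in a chain, since two turns would separate the edges between them from $r$.

The chain has four outer ends, two at $v_1$ and two at $v_k$. The true tour covers the chain in two stretches, each bounded by two outer ends. Sort the outer ends using six comparisons. The first two bound one stretch, and the last two bound the other. If the two outer ends at $v_1$ belong to different stretches, there is no turn, and the chain is resolved.

Otherwise the tour turns at some $v_j$. The face $C_i$ lies in the stretch that starts and finishes at $v_1$ exactly when $i<j$. Comparing an end of $C_i$ with the second of the sorted outer ends decides whether this holds. Binary search therefore finds $j$ with $\lceil\log k\rceil$ comparisons.

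Moving the turn to any other node of its chain gives another tour, and this can be done independently in all chains that have a turn. So the sum of $\log k$ over these chains is at most $D$. The total number of comparisons is at most $7\cdot6D+D$, and all chains can be processed simultaneously. ∎

Lemmas 4 and 5 prove part (a).

For part (b), let $U$ be the set of ends of single-copy edges that are attached to large nodes. By (3) and Lemma 3, $|U|=O(D)$. The candidates induce at most $2^D$ orders on $U$, so Theorem 6 sorts $U$ with $D+2|U|=O(D)$ comparisons.

In this order, arrivals and departures alternate, beginning with an arrival. Between an arrival and the next departure, the genome uses only multi-copy edges. Join each such pair of ends, and discard the large nodes and the multi-copy edges. This constructs $G'$ without probing a multi-copy edge, and Lemma 5 finds its tour.

Finally, a single-copy edge deleted by (R1) was adjacent, at a node of degree one, to another single-copy edge in a fixed relative orientation. Undoing the reductions in reverse order therefore places all single-copy edges of the original graph. ∎

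### D. Classical Results

The first result is the bijection underlying the BEST theorem.

**Theorem 4** ([17]). *Let $G$ be a directed graph as in Section II. At each node $v\ne r$, choose an order of the outgoing occurrences in which $(e,i)$ precedes $(e,i+1)$ for all $e$ and $i$. These are the exit orders of a candidate if and only if their last elements form an arborescence with root $r$. The candidate is then unique.*

**Theorem 5** ([11]). *Let $P$ be a finite partial order that is a union of two chains but is not a chain. Then there are elements $x,y$ such that $x$ precedes $y$ in at least $1/3$ and at most $2/3$ of the linear extensions of $P$.*

Such a pair can be found in polynomial time, because the linear extensions can be counted by dynamic programming over pairs of prefixes of the two chains.

**Theorem 6** ([10]). *For any known family $\Gamma$ of linear orders on $p$ items, a hidden member of $\Gamma$ can be identified with at most $\log|\Gamma|+2p$ comparisons.*
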